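\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Amb}{\mathbf{A}}
\newcommand{\C}{\boldsymbol{C}}
\newcommand{\Leb}[1]{\mathcal{L}_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pop}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Weighted Norms of Ambiguity Functions\\ by the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Amb_{g\gamma}$ be the cross ambiguity function of two unit vectors in $\Leb{2}(\R)$. Jung showed that the integral of $|\Amb_{g\gamma}|^r$ against a weight $\C$ is at most $(2/(rp))^{1/p}\|\C\|_{p/(p-1)}$, for $r>0$ and finite $p\geq\max\{1,2/r\}$. His proof quotes an inequality of Lieb, which rests on the sharp Hausdorff--Young inequality and the sharp Young inequality. This article gives a direct proof that needs none of the three. Both waveforms are multiplied by Gaussian windows of a common width. For narrow windows the bound is a single Gaussian integral, and one differential identity carries it to all widths. With the classical strong maximum principle added, the same identity shows that for $rp>2$ and a nonzero weight only matched Gaussians can give equality.
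\end{abstract}

\section{Introduction}

The cross ambiguity function of $g,\gamma\in\Leb{2}(\R)$ measures how well $g$ correlates with the time--frequency shifts of $\gamma$. In the convention of \cite{jung} it reads
\begin{equation}
  \Amb_{g\gamma}(x)=\int\overline{g}(t)\,\gamma(t-x_1)\,e^{i2\pi x_2t}\,dt,\quad x\in\R^2 .
\end{equation}
The cross Wigner distribution has modulus $2|\Amb_{g\gamma^-}(2x)|$, where $\gamma^-(t)=\gamma(-t)$, so norm bounds pass from one to the other. For a probability density $\C$, the integral $\int|\Amb_{g\gamma}|^2\C\,dx$ is the mean gain of a pulse pair in a random scattering channel. It is also a pure state fidelity of a bosonic quantum channel.

The main theorem of Jung \cite{jung}, Theorem~\ref{thm:main} below, bounds $\||\Amb_{g\gamma}|^r\C\|_1$ uniformly over normalized waveforms. It follows by H\"older's inequality from Lieb's bound \cite{lieb}
\begin{equation}
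  \|\Amb_{g\gamma}\|_s^s\leq\frac2s\,\|g\|_2^s\,\|\gamma\|_2^s,\qquad 2\leq s<\infty .
  \label{eq:lieb}
\end{equation}
It also contains \eqref{eq:lieb}, as the case $r=s$, $p=1$, $\C=1$. All of the difficulty therefore lies in \eqref{eq:lieb}.

Lieb applies the sharp Hausdorff--Young inequality \cite{beckner} in $x_2$ and then the sharp Young inequality \cite{beckner,brascamplieb} in $x_1$. This deduction is short, but each ingredient needs a substantial proof of its own. The shortest I know are Janson's flow \cite{janson,iv} for the first, and mass transport \cite{barthe} or heat flow \cite{bb} for the second. Other routes to \eqref{eq:lieb} assume that one waveform is Gaussian \cite{carlen,nt}. The Faber--Krahn inequality behind \cite{nt} is false without that assumption \cite{gn}. A new determination of the extremizers of \eqref{eq:lieb} is given in \cite{gns}.

The proof below replaces both sharp inequalities, and the multiplication of their constants, by one computation. Seen through narrow Gaussian windows of equal width, continuous waveforms look like multiples of two translates of one Gaussian. For such a pair \eqref{eq:lieb} is an equality. As the windows widen, the logarithm of the right side of \eqref{eq:lieb} solves a parabolic equation, and the logarithm of the left side is a subsolution of the same equation. The second derivative test then keeps the two sides in order. Beyond elementary integration theory, the proof of the bound uses only Plancherel's theorem.

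The tools have precedents. Qiu and Xiong \cite{qx} use Gaussian windows of varying width to prove sharp Hausdorff--Young inequalities, by a flow related to Janson's. The exchange of window position and frequency derivatives in Lemma~\ref{lem:identity} is the mechanism of those flows. Propagating a pointwise inequality along the heat flow by the maximum principle is Borell's method \cite{borell,bh}. Shenfeld and van Handel \cite{svh} used the strong maximum principle to find equality cases in that setting. The contribution here is the identity \eqref{eq:identity} for two independently placed windows, and the resulting direct proof, which I have not found in the literature.

\section{Main Results}

Two lemmas prepare the main theorem: a differential identity and a comparison principle. The equality case is treated afterwards and is not needed for the bound.

\begin{definition}
Fix $2<s<\infty$ and let
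\[
  N(g,\gamma)=(s/2)^{2/s}\,\|\Amb_{g\gamma}\|_s^2 .
\]
With the heat kernel $k_\tau(t)=(2\pi\tau)^{-1/2}e^{-t^2/(2\tau)}$, put
\[
  g^{\tau,a}(t)=g(t)\sqrt{k_\tau(t-a)},\quad
  R(\tau,a,b)=N(g^{\tau,a},\gamma^{\tau,b})
\]
for $\tau>0$ and $a,b\in\R$.
\end{definition}

In this notation \eqref{eq:lieb} says $N(g,\gamma)\leq\|g\|_2^2\|\gamma\|_2^2$. The Cauchy--Schwarz inequality and Plancherel's theorem in $x_2$ give
\begin{equation}
  \|\Amb_{g\gamma}\|_\infty\leq\|g\|_2\|\gamma\|_2=\|\Amb_{g\gamma}\|_2 .
  \label{eq:moyal}
\end{equation}
Hence
\begin{equation}
  \|\Amb_{g\gamma}\|_s\leq\|g\|_2\|\gamma\|_2 ,
  \label{eq:crude}
\end{equation}
and $N$ is continuous on $\Leb{2}\times\Leb{2}$. It is positive when $g,\gamma\neq0$, which is assumed from now on.

Translating either waveform, or applying the same unitary dilation to both, changes $|\Amb_{g\gamma}|$ by an area preserving substitution. So, with $\phi=\sqrt{k_1}$,
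\begin{equation}
  R(\tau,a,b)=N\big(g(a+\sqrt\tau\,\cdot)\,\phi,\ \gamma(b+\sqrt\tau\,\cdot)\,\phi\big).
  \label{eq:zoom}
\end{equation}
The function $|\Amb_{\phi\phi}(x)|^s=e^{-s(x_1^2/8+2\pi^2x_2^2)}$ has integral $2/s$, that is, $N(\phi,\phi)=1$. If $g,\gamma$ lie in the space $C_c$ of continuous functions with compact support, \eqref{eq:zoom} therefore extends $R$ continuously to $\tau=0$, with
\begin{equation}
  R(0,a,b)=|g(a)|^2\,|\gamma(b)|^2 .
  \label{eq:initial}
\end{equation}
At the other end, for all $g,\gamma\in\Leb{2}$ and $\tau\to\infty$,
\begin{equation}
  2\pi\tau R(\tau,0,0)=N\big(ge^{-t^2/(4\tau)},\gamma e^{-t^2/(4\tau)}\big)\to N(g,\gamma).
  \label{eq:final}
\end{equation}

The two ends are connected by the following operator. Write $a=m+\delta$ and $b=m-\delta$, let subscripts denote partial derivatives, and set
\[
  \Pop w=2w_\tau-\tfrac1s\,w_{\delta\delta}-\tfrac{s-1}{s}\,w_{mm}-w_\delta^2-w_m^2 .
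\]
Suppose that $u(\tau,a)$ and $v(\tau,b)$ are smooth and positive, and let $W=\frac12\log(uv)$. Then
\begin{align*}
  W_{\delta\delta}=W_{mm}&=\tfrac12\big[(\log u)_{aa}+(\log v)_{bb}\big],\\
  W_\delta^2+W_m^2&=\tfrac12\big[(u_a/u)^2+(v_b/v)^2\big],
\end{align*}
and therefore
\begin{equation}
  \Pop W=\frac{u_\tau-\frac12u_{aa}}{u}+\frac{v_\tau-\frac12v_{bb}}{v}.
  \label{eq:product}
\end{equation}

\begin{lemma}\label{lem:identity}
Let $g,\gamma\in\Leb{2}(\R)$ be nonzero. Then $w=\frac12\log R$ is $C^2$ for $\tau>0$ and satisfies $\Pop w\leq0$.
\end{lemma}

\begin{proof}
Multiplying the two windows gives
\[
  \Amb_{g^{\tau,a}\gamma^{\tau,b}}\big(2\xi,\tfrac{\eta}{2\pi}\big)=e^{i\xi\eta}F,
  \qquad F=e^{-(\xi-\delta)^2/(2\tau)}f,
\]
where
\begin{equation}
  f=\int\overline{g}(t+\xi)\,\gamma(t-\xi)\,k_\tau(t-m)\,e^{i\eta t}\,dt .
  \label{eq:f}
\end{equation}
Thus $w=\frac1s\log\iint|F|^s\,d\xi\,d\eta$ up to an additive constant.

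Differentiating $F$ in $\tau,m,\delta$ or $\eta$ only multiplies the windows by polynomials. By \eqref{eq:crude}, all such derivatives lie in $\Leb{s}(d\xi\,d\eta)$ and depend continuously on $(\tau,m,\delta)$ in that space. By H\"older's inequality, the derivatives of $|F|^s$ up to order two have the same property in $\Leb{1}$. So $w$ is $C^2$, we may differentiate under the integral, and $\iint\partial_\eta^2|F|^s=0$. Zeros of $F$ contribute nothing, because $s>2$.

Put $\ell=\log|F|$. Let $\E$ and $\Var$ denote mean and variance for the probability density proportional to $|F|^s=e^{s\ell}$. Differentiation gives $w_\tau=\E\ell_\tau$ and, for $j=m,\delta$,
\begin{equation}
  w_j=\E\ell_j,\qquad w_{jj}=\E\ell_{jj}+s\Var\ell_j .
  \label{eq:moments}
\end{equation}
The relation $\iint\partial_\eta^2|F|^s=0$ becomes
\begin{equation}
  \E\ell_{\eta\eta}=-s\,\E\ell_\eta^2 .
  \label{eq:parts}
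\end{equation}

From \eqref{eq:f} we read off $2f_\tau=f_{mm}$ and $f_\eta=i(\tau f_m+mf)$. For a local branch $L=\log F$ we have $L_\delta=(\xi-\delta)/\tau$ and $L_{\delta\delta}=-1/\tau$, so these two equations say
\[
  2L_\tau=L_\delta^2+L_m^2+L_{mm},\qquad L_\eta=i(\tau L_m+m).
\]
The second one yields $\Im L_m=-\ell_\eta/\tau$ and
\[
  L_{\eta\eta}=i\tau\,\partial_mL_\eta=-\tau(\tau L_{mm}+1)=\tau^2(L_{\delta\delta}-L_{mm}).
\]
Taking real parts,
\begin{align*}
  2\ell_\tau&=\ell_\delta^2+\ell_m^2+\ell_{mm}-\ell_\eta^2/\tau^2,\\
  \ell_{\eta\eta}/\tau^2&=\ell_{\delta\delta}-\ell_{mm}.
\end{align*}
Average the first line, and eliminate $\E\ell_\eta^2$ by \eqref{eq:parts} and the second line. The result is
\[
  2w_\tau=\E\big[\ell_\delta^2+\tfrac1s\ell_{\delta\delta}\big]
          +\E\big[\ell_m^2+\tfrac{s-1}{s}\ell_{mm}\big].
\]
By \eqref{eq:moments} the first term equals $w_\delta^2+\frac1sw_{\delta\delta}$, and the second equals $w_m^2+\frac{s-1}{s}w_{mm}-(s-2)\Var\ell_m$. Hence
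\begin{equation}
  \Pop w=-(s-2)\Var\ell_m ,
  \label{eq:identity}
\end{equation}
which is at most zero.
\end{proof}

\begin{lemma}\label{lem:comparison}
Let $g,\gamma$ be nonzero, with either $g,\gamma\in C_c$ and $\tau_0=0$, or $g,\gamma\in\Leb{2}$ and $\tau_0>0$. Let $u_0,v_0\geq0$ be bounded, continuous and integrable. If $R(\tau_0,a,b)\leq u_0(a)v_0(b)$ for all $a,b$, then
\[
  N(g,\gamma)\leq\|u_0\|_1\|v_0\|_1 .
\]
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and $T>\tau_0$. Put
\[
  u=k_{\tau-\tau_0}*u_0+\epsilon(1+\tau),\quad v=k_{\tau-\tau_0}*v_0+\epsilon(1+\tau).
\]
By \eqref{eq:product}, $W=\frac12\log(uv)$ satisfies $\Pop W>0$.

The quotient $R/(uv)$ is continuous on $[\tau_0,T]\times\R^2$ and is at most $1$ at $\tau=\tau_0$. It tends to zero as $|a|+|b|\to\infty$, uniformly in $\tau$, because $uv\geq\epsilon^2$ and, by \eqref{eq:crude},
\[
  R\leq(s/2)^{2/s}\,(k_\tau*|g|^2)(a)\,(k_\tau*|\gamma|^2)(b).
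\]
If the quotient exceeded $1$ somewhere, $w-W$ would attain its maximum at a point with $\tau_0<\tau\leq T$. At that point
\[
  w_\tau\geq W_\tau,\quad w_j=W_j,\quad w_{jj}\leq W_{jj}\quad(j=m,\delta).
\]
This gives $\Pop w\geq\Pop W>0$, contrary to Lemma~\ref{lem:identity}.

So $R\leq uv$. Letting $\epsilon\to0$,
\[
  R(T,0,0)\leq\frac{\|u_0\|_1\|v_0\|_1}{2\pi(T-\tau_0)} .
\]
Now let $T\to\infty$ and use \eqref{eq:final}.
\end{proof}

The main theorem of \cite{jung} follows at once.

\begin{theorem}\label{thm:main}
Let $\|g\|_2=\|\gamma\|_2=1$, $r>0$ and $\max\{1,2/r\}\leq p<\infty$. Let $\C\in\Leb{q}(\R^2)$, where $q=p/(p-1)$ and $q=\infty$ if $p=1$. Then
\begin{equation}
  \big\||\Amb_{g\gamma}|^r\C\big\|_1\leq\Big(\frac{2}{rp}\Big)^{1/p}\|\C\|_q .
  \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
We first prove \eqref{eq:lieb}. For $s=2$ it is \eqref{eq:moyal}. For $s>2$ and waveforms in $C_c$, it is Lemma~\ref{lem:comparison} with $\tau_0=0$, $u_0=|g|^2$ and $v_0=|\gamma|^2$, whose hypothesis is \eqref{eq:initial}. It extends to $\Leb{2}$ because $C_c$ is dense and $N$ is continuous. As in \cite{jung}, H\"older's inequality and \eqref{eq:lieb} with $s=rp$ now give
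\[
  \big\||\Amb_{g\gamma}|^r\C\big\|_1\leq\|\Amb_{g\gamma}\|_{rp}^r\|\C\|_q
  \leq\Big(\frac{2}{rp}\Big)^{1/p}\|\C\|_q .\qedhere
\]
\end{proof}

This completes the proof of the bound. The equality conditions, known from \cite{lieb,jung}, can also be read off from \eqref{eq:identity}.

\begin{definition}
Two functions $e^{-\sigma t^2+b_1t+c_1}$ and $e^{-\sigma t^2+b_2t+c_2}$, with complex coefficients and a common $\sigma$ satisfying $\Re\sigma>0$, are \emph{matched Gaussians}.
\end{definition}

One classical result is quoted for this part, the strong maximum principle \cite{nirenberg}. Let $D\geq0$ be $C^2$ on $(0,\infty)\times\R^2$, and suppose that
\[
  D_\tau\geq\lambda_1D_{\delta\delta}+\lambda_2D_{mm}+B\cdot(D_\delta,D_m)
\]
with constants $\lambda_1,\lambda_2>0$ and a continuous vector field $B$. If $D$ has a zero with $\tau=\tau_1$, then $D$ vanishes identically for $0<\tau\leq\tau_1$.

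\begin{corollary}\label{cor:equality}
In Theorem~\ref{thm:main} let $rp>2$ and $\|\C\|_q>0$. Then equality holds in \eqref{eq:main} if and only if $g,\gamma$ are matched Gaussians and $|\C|=\lambda|\Amb_{g\gamma}|^{r(p-1)}$ almost everywhere for some $\lambda>0$.
\end{corollary}

\begin{proof}
Let $s=rp$. The condition on $\C$ is the equality condition of H\"older's inequality. This includes $p=1$, since the ambiguity function of two Gaussians has no zeros. It remains to show that $N(g,\gamma)=1$ exactly for matched Gaussians.

Normalized matched Gaussians arise from $(\phi,\phi)$ by a common dilation, a common factor $e^{i\theta t^2}$, and separate time--frequency shifts and phases. These operations change $|\Amb_{g\gamma}|$ by area preserving substitutions, so $N=1$. Conversely, suppose that $N(g,\gamma)=1$.

\emph{Step 1: the windowed pairs are extremal.} Put $u=k_\tau*|g|^2$ and $v=k_\tau*|\gamma|^2$. Both have mass $1$, and $R\leq uv$ by \eqref{eq:lieb} applied to the windowed pair.

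Suppose that $R<uv$ everywhere at $\tau=2$. Choose a continuous $\chi:\R\to[-1,1]$ which equals $1$ outside a compact set, and equals $-1$ on an interval carrying more than half the mass of both $u(2,\cdot)$ and $v(2,\cdot)$. Put
\[
  u_0=u(2,\cdot)\,e^{\epsilon\chi},\qquad v_0=v(2,\cdot)\,e^{\epsilon\chi}.
\]
For small $\epsilon>0$ both have mass less than $1$. Also $R(2,a,b)\leq u_0(a)v_0(b)$ for small $\epsilon$, since $\chi(a)+\chi(b)\geq0$ outside a compact subset of $\R^2$. Lemma~\ref{lem:comparison} gives $N(g,\gamma)<1$, a contradiction.

So with $W=\frac12\log(uv)$, the function $D=W-w\geq0$ has a zero at $\tau=2$. Since $\Pop W=0\geq\Pop w$,
\begin{align*}
  2D_\tau\geq{}&\tfrac1sD_{\delta\delta}+\tfrac{s-1}{s}D_{mm}\\
  &+(W_\delta+w_\delta)D_\delta+(W_m+w_m)D_m .
\end{align*}
The strong maximum principle gives $w=W$ for $0<\tau\leq2$.

\emph{Step 2: reduction to analytic waveforms.} By Step 1 the pair $(g^{1,0},\gamma^{1,0})$ is extremal after normalization. So is the pair of its Fourier transforms, because the Fourier transform rotates $|\Amb|$ by a right angle. These transforms are entire. If they are matched Gaussians, then so are $g^{1,0},\gamma^{1,0}$, and hence $g,\gamma$. We may therefore assume that $g$ and $\gamma$ are real analytic.

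\emph{Step 3: identification.} Take $\tau=1$ and $\delta=0$. Step 1 and \eqref{eq:identity} give $\Var\ell_m=0$ for every $m$. By continuity, $\ell_m=w_m$ wherever $F\neq0$. Now $F$ is a constant multiple of $e^{-(\xi^2+m^2)/2}H_\xi(m+i\eta)$, where
\[
  H_\xi(z)=\int\overline{g}(t+\xi)\,\gamma(t-\xi)\,e^{-t^2/2+zt}\,dt
\]
is entire in $z$. Away from the zeros of $H_\xi$ it follows that
\[
  \Re\,(H_\xi'/H_\xi)(m+i\eta)=w_m(1,m,0)+m .
\]
The right side is continuous and depends only on $m$.

If $H_\xi\not\equiv0$, then $H_\xi$ has no zeros, since the left side would be unbounded near a zero. The right side is then harmonic, so it equals $\kappa m+\mu$ with real $\kappa,\mu$ independent of $\xi$. Thus $H_\xi(z)$ is a multiple of $e^{\kappa z^2/2+(\mu+i\nu(\xi))z}$ with $\nu(\xi)$ real. The Riemann--Lebesgue lemma forces $\kappa>0$. Fourier inversion gives
\[
  \overline{g}(t+\xi)\,\gamma(t-\xi)=K(\xi)\,e^{-ct^2+(c'+i\theta(\xi))t},
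\]
where $c,c'$ are real constants and $\theta(\xi)$ is real.

Near a point $(t,\xi)$ where the left side is nonzero, write $\overline g=e^{\alpha}$ and $\gamma=e^{\beta}$. Differentiating in $t$,
\begin{align*}
  \alpha''(t+\xi)+\beta''(t-\xi)&=-2c,\\
  \Re\big[\alpha'(t+\xi)+\beta'(t-\xi)\big]&=-2ct+c'.
\end{align*}
By the first line, $\alpha''$ and $\beta''$ are constants with real sum. Differentiating the second line in $\xi$ shows that their real parts agree. Hence $\overline{\alpha''}=\beta''$. By analyticity and square integrability, $g$ and $\gamma$ are matched Gaussians.
\end{proof}

The condition $rp>2$ cannot be dropped. If $rp=2$, then by \eqref{eq:moyal} every normalized pair gives equality in \eqref{eq:main} for the weight $\C=|\Amb_{g\gamma}|^{r(p-1)}$.

The bounds of \cite{jung} for special weights follow by substitution, as they do there. For $\C(x)=\alpha e^{-\alpha\pi|x|^2}$ with $\alpha>0$ and $2\alpha+r\geq2$, the choice $p=1+2\alpha/r$ gives the bound $2\alpha/(2\alpha+r)$. For the normalized indicator function of a set $U$ with $0<|U|<\infty$, each admissible $p$ gives the bound $(2/(rp|U|))^{1/p}$.

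\section{Conclusions}

The weighted bound has been proved in its full range $r>0$, $\max\{1,2/r\}\leq p<\infty$, without any sharp Fourier or convolution inequality. Its constant comes from the Gaussian integral $N(\phi,\phi)=1$. The rest is the identity \eqref{eq:identity} and the second derivative test. For $rp>2$ the variance in that identity also determines the optimal waveforms. Lieb's further results, for waveforms in $\Leb{a}\times\Leb{b}$ with $a\neq2$ and for exponents $s<2$, play no part in Theorem~\ref{thm:main} and are not treated here.

\begin{thebibliography}{99}

\bibitem{jung} P. Jung, ``Weighted norms of ambiguity functions and Wigner distributions,'' arXiv:cs/0601017, 2006.

\bibitem{lieb} E. H. Lieb, ``Integral bounds for radar ambiguity functions and Wigner distributions,'' \emph{J. Math. Phys.}, vol. 31, pp. 594--599, 1990.

\bibitem{beckner} W. Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, vol. 102, pp. 159--182, 1975.

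\bibitem{brascamplieb} H. J. Brascamp and E. H. Lieb, ``Best constants in Young's inequality, its converse, and its generalization to more than three functions,'' \emph{Adv. Math.}, vol. 20, pp. 151--173, 1976.

\bibitem{janson} S. Janson, ``On complex hypercontractivity,'' \emph{J. Funct. Anal.}, vol. 151, pp. 270--280, 1997.

\bibitem{iv} P. Ivanisvili and A. Volberg, ``From discrete flow of Beckner to continuous flow of Janson in complex hypercontractivity,'' arXiv:1709.08095, 2017.

\bibitem{barthe} F. Barthe, ``Optimal Young's inequality and its converse: a simple proof,'' \emph{Geom. Funct. Anal.}, vol. 8, pp. 234--242, 1998.

\bibitem{bb} J. Bennett and N. Bez, ``Closure properties of solutions to heat inequalities,'' arXiv:0806.2086, 2008.

\bibitem{carlen} E. A. Carlen, ``Some integral identities and inequalities for entire functions and their application to the coherent state transform,'' \emph{J. Funct. Anal.}, vol. 97, pp. 231--249, 1991.

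\bibitem{nt} F. Nicola and P. Tilli, ``The Faber--Krahn inequality for the short-time Fourier transform,'' \emph{Invent. Math.}, vol. 230, pp. 1--30, 2022.

\bibitem{gn} K. Gr\"ochenig and F. Nicola, ``On the concentration of the ambiguity function on centered balls,'' arXiv:2611.31326, 2026.

\bibitem{gns} K. Gr\"ochenig, F. Nicola and I. Shafkulovska, ``Extremal time-frequency representations for Lieb's uncertainty principle,'' arXiv:2612.16844, 2026.

\bibitem{qx} H. Qiu and X. Xiong, ``Noncommutative sharp Hausdorff--Young inequalities,'' arXiv:2609.10424, 2026.

\bibitem{borell} C. Borell, ``The Ehrhard inequality,'' \emph{C. R. Math. Acad. Sci. Paris}, vol. 337, pp. 663--666, 2003.

\bibitem{bh} F. Barthe and N. Huet, ``On Gaussian Brunn--Minkowski inequalities,'' arXiv:0804.0886, 2008.

\bibitem{svh} Y. Shenfeld and R. van Handel, ``The equality cases of the Ehrhard--Borell inequality,'' arXiv:1709.00061, 2017.

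\bibitem{nirenberg} L. Nirenberg, ``A strong maximum principle for parabolic equations,'' \emph{Comm. Pure Appl. Math.}, vol. 6, pp. 167--177, 1953.

\end{thebibliography}
\end{document}
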